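\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage[all]{xy}

\newcommand{\mi}{\mathit{min}}
\newcommand{\ma}{\mathit{max}}
\newcommand{\cro}{\mathrm{cr}}
\newcommand{\one}{\mathbf{1}}

\title{Lower Bounds on Routing\\ in Weak Networks with Unknown Charges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We study networks whose nodes spend one unit of charge for each item they forward. If no source-to-sink path meets a minimal vertex separator more than $k$ times, then even the worst routing delivers a $1/k$ fraction of the maximum flow before the network dies. We show that choosing the routes with care cannot improve this guarantee, as long as the charges are unknown. Our bounds apply to centralized, adaptive protocols that know the graph and are told at once when a node is exhausted, but receive no earlier warning. For every $k\ge2$ and $\beta>0$, we construct an acyclic graph on which no routing loses more than a factor $k$, while every randomized protocol loses a factor of at least $(1-\beta)k$, in expectation, on some charge assignment. On acyclic graphs with $n$ nodes and bounded degree, the loss can be $n^{1/100}$ for randomized protocols, and its worst case is $\Theta(n)$ for deterministic ones. Finally, guaranteeing a constant fraction of the maximum flow on all graphs takes $\Omega(n)$ bits of advice about the charges.
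\end{abstract}

\section{Introduction}

A \emph{depletable channel} is a directed graph whose nodes run on batteries. Items travel from a source $s$ to a sink $t$, and each item takes one unit of charge from every node on its way. Eventually the exhausted nodes separate $s$ from $t$, and the number of items delivered by then depends on the routes taken.

Cenciarelli, Gorla and Salvo \cite{CGS16,CGS18,CGS19} call a graph \emph{weak} if, for some charges, this number can be smaller than the maximum flow. They prove that this happens exactly when some path passes twice through a minimal vertex separator, and they test this condition in polynomial time. Their counting argument also bounds the loss: if no path meets a minimal vertex separator more than $k$ times, then every routing is within a factor $k$ of the maximum.

These results concern flows that nobody controls, and one may hope to improve them with a sensible routing protocol. Consider the basic weak graph, in Fig.~\ref{fig:graphs}(a). If $u$ and $v$ have charge 1, an item sent along $s\,u\,v\,t$ halves the throughput. However, a protocol that avoids the edge $u\to v$ always achieves the maximum flow, and it needs no knowledge of the charges to do so. Something similar holds, with capacities on edges, for all planar networks with $s$ and $t$ on a common face. There, the uppermost path algorithm of Ford and Fulkerson \cite{FF56} finds a maximum flow, never takes flow back, and only needs to be told when an edge is saturated.

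\begin{figure}[t]
\begin{center}
\begin{tabular}{c@{\qquad\qquad}c}
$\xymatrix@R=22pt@C=22pt{
 & u\ar[dd]\ar[dr] & \\
s\ar[ur]\ar[dr] & & t\\
 & v\ar[ur] &
}$
&
$\xymatrix@R=5pt@C=18pt{
 & & c_{11}\ar[dr] & & \\
 & *+[F]{L_1}\ar[ur]\ar[r] & c_{12}\ar[ddr] & *+[F]{R_1}\ar[dr] & \\
s\ar[ur]\ar[dr] & & & & t\\
 & *+[F]{L_2}\ar[r]\ar[dr] & c_{21}\ar[uur] & *+[F]{R_2}\ar[ur] & \\
 & & c_{22}\ar[ur] & &
}$
\\
(a) & (b)
\end{tabular}
\end{center}
\caption{(a) A weak graph with an optimal protocol. (b) The join of two graphs, drawn with two copies of each.}
\label{fig:graphs}
\end{figure}

So, how much of the loss due to weakness can a protocol recover? We show that, in the worst case, it recovers essentially nothing. Our protocols know the whole graph, choose the complete route of every item, and have unlimited memory and computing power. They do not know the charges, but they learn immediately when a node is exhausted. This covers, for instance, any policy that switches edges off and on in response to node failures. We obtain the following results.

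1. In Section~\ref{sec:det}, we show that the worst-case loss of deterministic protocols on acyclic graphs with $n$ nodes is $\Theta(n)$. The argument is short, but it says nothing about randomized protocols.

2. In Section~\ref{sec:traps}, we introduce \emph{traps}. These are randomly charged graphs that have a large maximum flow, are likely to die early under every protocol, and give little evidence of this until they are dead. The last property lets us use them in place of single nodes, and so multiply losses.

3. In Section~\ref{sec:compare}, we obtain our main result. For every $k\geq2$ and $\beta>0$, there is an acyclic graph on which the worst routing loses a factor of at most $k$, and every randomized protocol loses a factor of at least $(1-\beta)k$ on some charges. For fixed $\beta$, a loss of $k^{1-\beta}$ is forced by graphs of size polynomial in $k$.

4. In the same section, we deduce that randomized protocols lose a factor $n^{1/100}$ on some acyclic graphs with at most $n$ nodes and bounded degree, for all large $n$. If an oracle gives the protocol $b$ bits of advice about the charges, the bound becomes $(n/(b+1))^{1/100}$, provided that $n/(b+1)$ is large.

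We are not aware of earlier superconstant lower bounds for this problem. The closest negative result that we know is by Matuschke and Peis \cite{MP10}: the lattice structure behind the uppermost path algorithm exists in no planar graph that is not $s$-$t$-planar. One of their obstructions is $K_{3,3}$ without the edge $st$, which also underlies Fig.~\ref{fig:graphs}(b). Their result concerns one family of exact algorithms and does not bound the loss of others. In online routing \cite{AAP93,LAR01}, the uncertainty is opposite to ours, since capacities are known and future requests are not. In oblivious matching (see \cite{HSWZ25} and its references), the edges are unknown and choices are irrevocable; there, randomization does improve on the worst greedy order by a constant factor.

The body of the paper gives the constructions and the ideas. Complete proofs are in the Appendix.

\section{Routing in Depletable Channels: Protocols}
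\label{sec:model}

All our graphs are simple, directed and acyclic. They have a source $s$, a sink $t$ and no edge $s\to t$. A \emph{path} goes from $s$ to $t$, and every node lies on some path. Nodes other than $s$ and $t$ are \emph{inner}. A \emph{separator} is a set of inner nodes that meets every path, and an \emph{mvs} is an inclusion-minimal separator.

We use the model of \cite{CGS16}. A \emph{charge assignment} $\eta$ gives a positive integer to every inner node. A \emph{flow} $\phi$ gives a non-negative integer to every path, so that $\sum_{p\ni v}\phi(p)\le\eta(v)$ for every inner node $v$. Its value is $\sum_p\phi(p)$. The flow is \emph{inhibiting} if the nodes where equality holds form a separator. We write $\ma_\eta$ for the largest value of a flow and $\mi_\eta$ for the smallest value of an inhibiting flow. The loss of uncontrolled routing is
\[
w(G)=\sup_\eta\ \ma_\eta/\mi_\eta .
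\]

Let $\cro(G)$ be the maximum of $|p\cap T|$ over all paths $p$ and mvs's $T$. This is the node analogue of the serial-parallel width studied in \cite{DM18}. By Theorem~1 of \cite{CGS16}, $G$ is weak if and only if $\cro(G)\ge2$. The argument used there gives the following bound.

\begin{lemma}
\label{lem:upper}
$w(G)\le\cro(G)$.
\end{lemma}

We now let a protocol choose the routes. A \emph{history} with $m$ items is a sequence $h=(p_1,D_1)\cdots(p_m,D_m)$, where $p_i$ is a path that avoids $D_1\cup\dots\cup D_{i-1}$ and $D_i$ is a set of inner nodes of $p_i$. It records that the $i$-th item followed $p_i$ and exhausted the nodes in $D_i$. The nodes in $D_1\cup\dots\cup D_m$ are \emph{dead} in $h$. The history is \emph{alive} if some path avoids all dead nodes.

\begin{definition}
A \emph{deterministic protocol} for $G$ maps every history either to a path that avoids its dead nodes or to the decision to stop. A \emph{randomized protocol} is a probability distribution over deterministic ones.
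\end{definition}

Let $\Pi(\eta)$ be the number of items that $\Pi$ delivers when the charges are $\eta$. The loss of the best protocol is
\[
\rho(G)=\inf_\Pi\,\sup_\eta\ \frac{\ma_\eta}{\mathbb{E}[\Pi(\eta)]},
\]
where $\Pi$ ranges over randomized protocols. Notice that the charges are fixed in advance and do not depend on the random choices of $\Pi$. We write $\rho_{\det}(G)$ for the same quantity restricted to deterministic protocols. A protocol that goes on as long as it can produces an inhibiting flow, so
\begin{equation}
\label{eq:order}
1\le\rho(G)\le\rho_{\det}(G)\le w(G)\le\cro(G)\le n-2 .
\end{equation}
For the graph in Fig.~\ref{fig:graphs}(a), we have $\rho_{\det}=1$ and $w=2$.

\section{Inefficiency of Deterministic Protocols}
\label{sec:det}

For deterministic protocols, the linear bound in (\ref{eq:order}) has the right order.

\begin{theorem}
\label{thm:det}
For every $m\ge1$ there is a graph $G$ with $n=6m+2$ nodes, and with in- and out-degrees at most 2, such that $\rho_{\det}(G)>n/24$.
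\end{theorem}

The graph has a family of mvs's such that every path meets a random member $\Omega(n)$ times on average. We let the protocol send many items without seeing any failure, pick a member that they have crossed often, and give its nodes barely enough charge to explain what the protocol has seen. Thus, the charges depend on the routes, and this is not allowed against a randomized protocol.

\section{Inefficiency of Randomized Protocols: Traps}
\label{sec:traps}

A constant loss can be forced on randomized protocols by putting many randomly charged copies of a small graph in series: the protocol will be unlucky in one of them. To increase the loss, we would like to replace each node of the small graph with such a chain, and iterate. However, a node fails without warning, whereas a chain loses many nodes before it dies. A protocol might read these signs, recognize the chains with limited capacity, and then avoid spending two of them on the same item. So, we must control what a protocol can learn about a graph while it is alive.

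In this section we allow the charge $\infty$; it will be removed in Theorem~\ref{thm:main}. All distributions of charges have finite support. We fix an integer $M\ge7$ and let
\begin{equation}
\label{eq:par}
\varepsilon=(2M)^{-5},\qquad \delta=\frac1{640M^7},\qquad r=25600\,M^{12}.
\end{equation}

\medskip\noindent
{\bf Weights\ }
The \emph{load} of a node in a history is the number of items that passed through it. Charges are \emph{consistent} with $h$ if they equal the load on the dead nodes and exceed it on all other inner nodes. For a distribution $\mu$ of charges, let $\mu(h)$ be the probability of being consistent with $h$.

A deterministic protocol is \emph{bounded} if it always stops within some fixed number of items. We view it as a finite tree of histories rooted at the empty history. If it chooses $p$ at $h$, the children of $h$ are the histories $h\,(p,D)$, for all sets $D$ of inner nodes of $p$. When the charges are drawn from $\mu$, the run visits a history $h$ of this tree with probability $\mu(h)$.

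A \emph{weight} is a non-negative function $f$ on histories, and its \emph{norm} is
\[
\|f\|=\sup_{\Pi\text{ bounded}}\ \sum_{h\text{ leaf of }\Pi}f(h).
\]
The norm is monotone, positively homogeneous and subadditive, and $\|\mu\|=1$ for every distribution $\mu$. Every history is a leaf of some bounded protocol, so $f(h)\le\|f\|$.

Our graphs will be assembled from smaller ones, called \emph{blocks}, that may share only their sources and sinks. Every edge at an inner node of a block belongs to that block. Hence, a path either \emph{crosses} a block, from its source to its sink, or avoids its inner nodes. A history $h$ induces a history $h_e$ of each block $e$, made of the items that crossed it.

An inner node of the whole graph that is inner in no block is called \emph{free}. Given a weight $f_e$ on each block, let $\bigotimes_e f_e$ be the weight that is $0$ on $h$ if some free node is dead in $h$, and is $\prod_e f_e(h_e)$ otherwise. If the $f_e$ are distributions, this is the weight of the distribution that charges the blocks independently and gives $\infty$ to the free nodes.

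\begin{lemma}
\label{lem:product}
If all the norms $\|f_e\|$ are finite, then $\|\bigotimes_e f_e\|\le\prod_e\|f_e\|$.
\end{lemma}

This is an analogue of the product theorem for decision trees of Nisan, Rudich and Saks \cite{NRS99}.

\medskip\noindent
{\bf Traps\ }
Let $A$ be a positive integer. A history is \emph{$A$-long} if it has at least $A$ items and is still alive after the first $A$ of them. We write $\one_A$ for the indicator of the $A$-long histories. A history that is not $A$-long has at most $A$ items, and at most $A-1$ if it is alive. For two distributions $P$ and $Q$, let
\[
\chi_{P,Q}(h)=
\begin{cases}
P(h)^2/Q(h) & \text{if $h$ is alive and $P(h)>0$,}\\
0 & \text{otherwise,}
\end{cases}
\]
where a positive number divided by zero is $\infty$.

\begin{definition}
\label{def:trap}
An \emph{$(A,F)$-trap} on $G$ is a pair $(P,Q)$ of distributions of charges such that:
\begin{description}
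\item[(T1)] every assignment in the support of $P$ admits a flow of value $F$, and every assignment in the support of $Q$ has an \emph{unlimited} path, i.e., one whose inner nodes all have charge $\infty$;
\item[(T2)] $\|P\cdot\one_A\|\le\varepsilon$;
\item[(T3)] $\|\chi_{P,Q}\|\le2$.
\end{description}
\end{definition}

So, under $P$, the graph could deliver $F$ items, but every protocol is likely to deliver at most $A$. Condition (T3) bounds the expectation of the likelihood ratio $P(h)/Q(h)$ over alive histories. Hence, before the graph dies, a protocol is unlikely to find strong evidence against $Q$, under which the capacity is unlimited.

For example, let $G_1$ be the graph $s\to v\to t$. Let $P$ give charge $A$ to $v$, and let $Q$ give it charge $\infty$. Then $P\cdot\one_A=0$ and $\chi_{P,Q}\le P$. Thus, $(P,Q)$ is an $(A,F)$-trap for every $F\le A$; we call it the \emph{basic} trap of charge $A$.

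\medskip\noindent
{\bf Composing traps\ }
The \emph{join} $J(G,H)$, depicted in Fig.~\ref{fig:graphs}(b), contains $M$ disjoint \emph{left} copies $L_1,\dots,L_M$ of $G$ and $M$ disjoint \emph{right} copies $R_1,\dots,R_M$ of $H$. A new source has an edge to the source of every $L_i$, and the sink of every $R_j$ has an edge to a new sink. For all $i$ and $j$, a new node $c_{ij}$ has an edge from the sink of $L_i$ and an edge to the source of $R_j$. These two edges form a copy $C_{ij}$ of $G_1$, called a \emph{switch}. The blocks of the join are the $L_i$, the $R_j$ and the $C_{ij}$.

\begin{lemma}
\label{lem:join}
Suppose that $G$ has an $(A,F_1)$-trap and $H$ has an $(A,F_2)$-trap. Let $A'=(M+1)A$ and $F'=(M-1)(F_1+F_2)$. Then there are distributions $P'$ and $Q'$ on $J(G,H)$ that satisfy (T1) with $F'$, and such that
\[
\|P'\cdot\one_{A'}\|\le1-\frac1{8M^4},\qquad \|\chi_{P',Q'}\|\le8M^2 .
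\]
\end{lemma}

To obtain $P'$, we choose a random left copy $L_\sigma$ and a random right copy $R_\tau$, and make them unlimited. The switch between them gets charge $A$, the other switches are unlimited, and every other copy is charged by the first distribution of its trap. Someone who knows $\sigma$ and $\tau$ pairs each limited copy with the unlimited copy on the other side. By contrast, every protocol has some chance of using up all the limited copies on one side before it has benefited from the unlimited copy on the other side.

The join nearly adds the ratios $F_1/A$ and $F_2/A$, but it weakens both (T2) and (T3). A single operation restores them. The \emph{chain} of a sequence of graphs identifies the sink of each with the source of the next; these graphs are its blocks.

\begin{lemma}
\label{lem:chain}
Under the hypotheses of Lemma~\ref{lem:join}, the chain of $r$ copies of $J(G,H)$ has an $(A',F')$-trap.
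\end{lemma}

We charge each copy by $P'$ with probability $\delta$, and by $Q'$ otherwise. One dead copy kills the chain, so the probability of surviving decays exponentially in $\delta r$. On the other hand, the evidence that distinguishes this chain from one charged entirely by $Q'$ is governed by $\delta^2r$, as in the second moment bounds for detecting sparse mixtures \cite{Ing97}. The parameters in (\ref{eq:par}) make $\delta r$ large and $\delta^2r$ small.

\section{Comparing Protocols and Uncontrolled Routing}
\label{sec:compare}

For $k\ge2$, let $G_k$ be the chain of $r$ copies of $J(G_{\lfloor k/2\rfloor},G_{\lceil k/2\rceil})$. We first bound the loss of uncontrolled routing on these graphs.

\begin{lemma}
\label{lem:cross}
We have $\cro(J(G,H))\le\cro(G)+\cro(H)$, and the value of $\cro$ on a chain is at most its maximum over the blocks. In particular, $\cro(G_k)\le k$.
\end{lemma}

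By iterating Lemma~\ref{lem:chain}, we get a nearly matching bound for all protocols.

\begin{theorem}
\label{thm:main}
Let $k\ge2$, $M\ge7$ and $\ell\ge1$ be integers, and let $d=\lceil\log_2k\rceil$. There is an acyclic graph $G$ with at most $\ell M^{20d}$ nodes, with in- and out-degrees at most $M$ and with $\cro(G)\le k$, that has the following property. For every integer $B\ge1$ there is a distribution of finite charges, all positive multiples of $B$, such that:
\begin{enumerate}
\item the maximum flow always equals $kB(M-1)^d$;
\item every randomized protocol delivers more than $B(M+1)^d$ items with probability at most $(2M)^{-5\ell}$.
\end{enumerate}
\end{theorem}

Notice that the protocol may know the distribution, and hence the value of the maximum flow. Moreover, $G$ does not depend on $B$, so the loss persists however small the items are compared to the batteries.

The small probability in the theorem also lets us give the protocol some information. A protocol \emph{with $b$ bits of advice} is a family of $2^b$ randomized protocols, from which an oracle that knows $\eta$ selects the one to run. We define $\rho_b(G)$ like $\rho(G)$, for such protocols; thus, $\rho_0=\rho$.

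\begin{theorem}
\label{thm:ratios}
Let $0<\beta<1$. The following statements hold, and all graphs in them are acyclic.
\begin{enumerate}
\item For every integer $k\ge2$ there is a graph $G$ such that
\[
(1-\beta)k\ \le\ \rho(G)\ \le\ w(G)\ \le\ \cro(G)\ \le\ k .
\]
\item There is a constant $c_\beta$ such that, for every integer $k\ge2$, some graph $G$ with at most $k^{c_\beta}$ nodes has $k^{1-\beta}\le\rho(G)\le w(G)\le k$.
\item There is an absolute constant $c$ such that, for all integers $b\ge0$ and $n\ge c(b+1)$, some graph $G$ with at most $n$ nodes, and with in- and out-degrees at most 7, has
\[
\rho_b(G)\ \ge\ \Bigl(\frac n{b+1}\Bigr)^{1/100}.
\]
\end{enumerate}
\end{theorem}

By the first statement, the supremum of $\rho(G)$ over the graphs with $\cro(G)\le k$ is exactly $k$. Hence, Lemma~\ref{lem:upper} remains best possible when the worst routing is replaced with the best randomized protocol. By the third statement, $\Omega(n)$ bits of advice are needed to guarantee any fixed fraction of the maximum flow on all graphs with at most $n$ nodes.

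The lower bounds for protocols also hold in flow networks with capacities on edges, where a protocol sends one unit at a time and sees which edges become saturated. It suffices to split every inner node into an edge whose capacity is its charge, and to give the original edges a capacity larger than the maximum flow. This at most doubles the number of nodes, and it changes neither the flows nor the information received.

\section{Conclusion}

We have shown that weakness cannot, in general, be cured by routing when the charges are unknown. On suitable graphs, the best randomized protocol has essentially the same guarantee as the worst routing, and the loss can be polynomial in the number of nodes.

The absence of warnings is essential, at least for divisible traffic. Suppose that every node announces its initial charge when a fraction $\lambda\in(0,1)$ of it is left. Let $\hat\eta$ equal $\eta$ on the nodes that have made their announcement, and $\infty$ elsewhere. Route along a path that is unlimited for $\hat\eta$, if there is one, and otherwise in the proportions of a maximum flow for $\hat\eta$. Since $\ma_{\hat\eta}\ge\ma_\eta$, after its announcement a node $v$ spends at most $\eta(v)/\ma_\eta$ for each unit delivered. So, on every graph, no node dies before $\lambda\cdot\ma_\eta$ units have been delivered.

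We have determined the worst-case randomized loss as a function of $\cro(G)$, but not as a function of $n$, where it lies between $n^{1/100}$ and $n-2$. We have not optimized the exponent, and we do not know whether the linear bound of Theorem~\ref{thm:det} extends to randomized protocols. Our traps are far from planar, and the randomized loss on planar graphs with arbitrary terminals is another question that we leave open.

\newpage
\appendix
\section{Proofs}

\subsection{Proofs of Section \ref{sec:model}}

\noindent
{\bf Proof of Lemma~\ref{lem:upper}\ }
Let $\phi$ be an inhibiting flow for $\eta$. The nodes that it exhausts contain an mvs $T$. Every path meets $T$, so
\[
\ma_\eta\le\sum_{v\in T}\eta(v)=\sum_p\phi(p)\,|p\cap T|\le\cro(G)\sum_p\phi(p).
\]
\qed

\subsection{Proofs of Section \ref{sec:det}}

\noindent
{\bf Proof of Theorem~\ref{thm:det}\ }
Take layers $V_0=\{s\},V_1,\dots,V_m,V_{m+1}=\{t\}$, where each of $V_1,\dots,V_m$ has two nodes. For all $u\in V_i$ and $v\in V_{i+1}$, add a node $x_{uv}$ and the edges $u\to x_{uv}\to v$. There are $4m$ such nodes, so $n=6m+2$.

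A \emph{colouring} makes $s$ white, $t$ black, and one node of every other layer white and the other black. It defines the set
\[
X=\{x_{uv}: u\text{ is white and }v\text{ is black}\}.
\]
Every path starts white and ends black, so $X$ is a separator. Every $x_{uv}\in X$ lies on a path that meets $X$ only there: follow the white nodes up to $u$ and the black nodes from $v$ on.

Fix a path and choose a colouring uniformly at random. The first and the last node of the form $x_{uv}$ on the path belong to $X$ with probability $1/2$ each, and the other $m-1$ with probability $1/4$ each. So, the path meets $X$ on average $(m+3)/4$ times.

Now run a deterministic protocol and always report that no node has died. If it ever stops, sufficiently large charges show that its loss is unbounded. Otherwise, let $y(v)$ be the load of $v$ after $N$ items. By averaging, some colouring satisfies $\sum_{v\in X}y(v)\ge N(m+3)/4$. Let $\eta(v)=y(v)+1$ for $v\in X$, and give every other inner node a charge larger than both $N$ and $\sum_{v\in X}\eta(v)$.

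The paths that meet $X$ only once give $\ma_\eta\ge\sum_{v\in X}\eta(v)\ge N(m+3)/4$. Under $\eta$, the protocol sends the same first $N$ items. After that, every node of $X$ has charge 1, so at most $|X|$ further items are delivered. Letting $N$ grow, we obtain $\rho_{\det}(G)\ge(m+3)/4>n/24$.
\qed

\subsection{Proofs of Section \ref{sec:traps}}

\noindent
{\bf Proof of Lemma~\ref{lem:product}\ }
For a history $g$ of the block $e$, let $\hat f_e(g)$ be the supremum of the sum of $f_e$ over the leaves, taken over all finite protocol trees of $e$ rooted at $g$. Then $f_e(g)\le\hat f_e(g)\le\|f_e\|$. Moreover, if a path $p$ of $e$ avoids the dead nodes of $g$, then
\begin{equation}
\label{eq:super}
\sum_D\hat f_e(g\,(p,D))\le\hat f_e(g),
\end{equation}
because a tree may start with $p$ and continue independently after each of the finitely many answers $D$.

Let $\hat f=\bigotimes_e\hat f_e$, and suppose that a protocol for the whole graph chooses $p$ at $h$. An answer $D$ that contains a free node has $\hat f(h\,(p,D))=0$. The other answers correspond bijectively to the choices of one answer in every block crossed by $p$, and the histories of the remaining blocks do not change. Hence $\sum_D\hat f(h\,(p,D))$ factorizes over the blocks and, by (\ref{eq:super}), it is at most $\hat f(h)$.

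By induction on the tree, the sum of $\hat f$ over the leaves of a bounded protocol is at most its value at the root, which is $\prod_e\|f_e\|$. Since $\bigotimes_ef_e\le\hat f$, the claim follows.
\qed
\bigskip

\noindent
{\bf Proof of Lemma~\ref{lem:join}\ }
If $e$ is a left or right copy, let $(P_e,Q_e)$ be the given trap on it. If $e$ is a switch, let $(P_e,Q_e)$ be the basic trap of charge $A$. Write $\chi_e$ for $\chi_{P_e,Q_e}$. Since $\chi_e$ is finite,
\begin{equation}
\label{eq:pos}
Q_e(g)>0\quad\text{whenever $g$ is alive and $P_e(g)>0$.}
\end{equation}

For $\sigma,\tau\in\{1,\dots,M\}$, consider the following set of $2M-1$ blocks:
\[
K_{\sigma\tau}=\{L_i:i\ne\sigma\}\cup\{R_j:j\ne\tau\}\cup\{C_{\sigma\tau}\}.
\]
Every path crosses exactly the blocks $L_i$, $C_{ij}$ and $R_j$, for some $i$ and $j$. So, it crosses at least one block of $K_{\sigma\tau}$.

Let $P_{\sigma\tau}$ be the product distribution that uses $P_e$ on the blocks in $K_{\sigma\tau}$ and $Q_e$ on all others. For $e\in K_{\sigma\tau}$, let $Q^e_{\sigma\tau}$ be obtained from $P_{\sigma\tau}$ by replacing the factor $P_e$ with $Q_e$. We define
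\[
Q_{\sigma\tau}=\frac1{2M-1}\sum_{e\in K_{\sigma\tau}}Q^e_{\sigma\tau},\qquad
P'=\frac1{M^2}\sum_{\sigma,\tau}P_{\sigma\tau},\qquad
Q'=\frac1{M^2}\sum_{\sigma,\tau}Q_{\sigma\tau}.
\]

\noindent
{\it (Condition (T1))}
Under $P_{\sigma\tau}$, the copies $L_\sigma$ and $R_\tau$ have unlimited paths, and so do all switches but $C_{\sigma\tau}$. For every $i\ne\sigma$, send $F_1$ items through $L_i$, $C_{i\tau}$ and an unlimited path of $R_\tau$. For every $j\ne\tau$, send $F_2$ items through an unlimited path of $L_\sigma$, then $C_{\sigma j}$ and $R_j$. This is a flow of value $F'$.

Under $Q^e_{\sigma\tau}$ there is an unlimited path. It passes through $c_{i\tau}$ if $e=L_i$, through $c_{\sigma j}$ if $e=R_j$, and through $c_{\sigma\tau}$ if $e=C_{\sigma\tau}$.

\medskip\noindent
{\it (The bound on $\chi_{P',Q'}$)}
For $e\in K_{\sigma\tau}$, let $f^e_{\sigma\tau}$ be the weight obtained from the product $P_{\sigma\tau}$ by replacing the factor $P_e$ with $\chi_e$. By Lemma~\ref{lem:product} and (T3), $\|f^e_{\sigma\tau}\|\le2$.

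Let $h$ be alive, and suppose that $P_{\sigma\tau}(h)>0$. A path that avoids the dead nodes crosses some $e\in K_{\sigma\tau}$, and so $h_e$ is alive. By (\ref{eq:pos}), $Q^e_{\sigma\tau}(h)>0$, and
\[
\frac{P_{\sigma\tau}(h)^2}{Q_{\sigma\tau}(h)}
\le(2M-1)\frac{P_{\sigma\tau}(h)^2}{Q^e_{\sigma\tau}(h)}
=(2M-1)f^e_{\sigma\tau}(h).
\]
We apply the Cauchy--Schwarz inequality $(\sum x_i)^2/\sum y_i\le\sum x_i^2/y_i$ to the pairs $(\sigma,\tau)$ with $P_{\sigma\tau}(h)>0$. This gives, for every history,
\[
\chi_{P',Q'}(h)\le\frac{2M-1}{M^2}\sum_{\sigma,\tau}\ \sum_{e\in K_{\sigma\tau}}f^e_{\sigma\tau}(h).
\]
Therefore, $\|\chi_{P',Q'}\|\le2(2M-1)^2\le8M^2$.

\medskip\noindent
{\it (The bound on long histories)}
Fix a bounded protocol $\Pi$. It suffices to show that, under $P'$, it delivers fewer than $A'$ items with probability at least $1/(8M^4)$.

In the rest of the proof, a \emph{copy} is one of the $L_i$ or $R_j$. We say that a copy $e$ is alive, or long, in $h$ if $h_e$ is alive, or $A$-long, respectively. Let $\Pi_0$ behave as $\Pi$, except that it also stops as soon as one of the two sides has only one alive copy. An item crosses one copy on each side. Hence, at every leaf of $\Pi_0$, both sides have an alive copy.

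We first run $\Pi_0$ under an auxiliary product distribution $U$, that uses $P_e$ on all $2M$ copies and $Q_e$ on all switches. Call a leaf $h$ of $\Pi_0$ \emph{good} if $U(h)>0$ and no copy is long in $h$. By Lemma~\ref{lem:product} and (T2), a given copy is long at the end of the run with probability at most $\varepsilon$. So, the good leaves have total $U$-weight at least $1-2M\varepsilon$.

Partition the good leaves into sets $E_{\sigma\tau}$, where $\sigma$ and $\tau$ are the least indices such that $L_\sigma$ and $R_\tau$ are alive. Let $h\in E_{\sigma\tau}$. The copies $L_\sigma$ and $R_\tau$ are alive and not long, so each has carried at most $A-1$ items. Since $U(h)>0$, no node $c_{ij}$ and no free node is dead. In particular, $c_{\sigma\tau}$ is not dead and has load at most $A-1$, which is consistent with charge $A$. It follows that all the factors of the switches equal 1, both in $U(h)$ and in $P_{\sigma\tau}(h)$. By (\ref{eq:pos}), $P_{\sigma\tau}(h)>0$, and
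\[
\frac{U(h)^2}{P_{\sigma\tau}(h)}
=\chi_{L_\sigma}(h_{L_\sigma})\,\chi_{R_\tau}(h_{R_\tau})
\prod_{i\ne\sigma}P_{L_i}(h_{L_i})\prod_{j\ne\tau}P_{R_j}(h_{R_j}).
\]
The right-hand side is the value at $h$ of the product $U$ with the factors of $L_\sigma$ and $R_\tau$ replaced by $\chi_{L_\sigma}$ and $\chi_{R_\tau}$. By Lemma~\ref{lem:product} and (T3), its sum over $E_{\sigma\tau}$ is at most 4. By Cauchy--Schwarz,
\[
U(E_{\sigma\tau})^2
\le P_{\sigma\tau}(E_{\sigma\tau})\sum_{h\in E_{\sigma\tau}}\frac{U(h)^2}{P_{\sigma\tau}(h)}
\le4P_{\sigma\tau}(E_{\sigma\tau}).
\]
We average over $(\sigma,\tau)$ and use Cauchy--Schwarz once more. Since $2M\varepsilon=1/(16M^4)$,
\begin{equation}
\label{eq:unlucky}
\frac1{M^2}\sum_{\sigma,\tau}P_{\sigma\tau}(E_{\sigma\tau})
\ge\frac1{4M^4}\Bigl(\sum_{\sigma,\tau}U(E_{\sigma\tau})\Bigr)^2
\ge\frac{(1-2M\varepsilon)^2}{4M^4}\ge\frac3{16M^4}.
\end{equation}

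Now choose $(\sigma,\tau)$ uniformly and run the whole of $\Pi$ under $P_{\sigma\tau}$. The left-hand side of (\ref{eq:unlucky}) is the probability that the run visits a history in $E_{\sigma\tau}$. By Lemma~\ref{lem:product} and (T2), the probability that some copy in $K_{\sigma\tau}$ is long at the end of the run is at most $2M\varepsilon$. So, with probability at least $1/(8M^4)$, the run visits some $h\in E_{\sigma\tau}$ and every copy in $K_{\sigma\tau}$ carries at most $A$ items in total. We count the items of such a run, according to the reason why $\Pi_0$ stops at $h$.
\begin{itemize}
\item $\Pi$ itself stops at $h$. No left copy is long in $h$, so there are at most $MA$ items.
\item $L_\sigma$ is the only alive left copy in $h$. The right copies other than $R_\tau$ carry at most $(M-1)A$ items in total, and $R_\tau$ carries at most $A-1$ items in $h$. Every later item crosses $L_\sigma$. If it also crosses $R_\tau$, it passes through $c_{\sigma\tau}$, whose charge is $A$. Altogether, there are at most $(M+1)A-1$ items.
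\item $R_\tau$ is the only alive right copy in $h$. This case is symmetric to the previous one.
\end{itemize}
In all cases, fewer than $A'$ items are delivered.
\qed
\bigskip

\noindent
{\bf Proof of Lemma~\ref{lem:chain}\ }
Take $P'$ and $Q'$ from Lemma~\ref{lem:join}, and let $S=(1-\delta)Q'+\delta P'$. Let $P$ be the product of $r$ copies of $S$, and let $Q$ be the product of $r$ copies of $Q'$. By (\ref{eq:par}),
\[
\delta r=40M^5,\qquad \delta^2r=\frac1{16M^2}.
\]

{\it (T1)} Under $Q$, the unlimited paths of the blocks can be concatenated. Under $P$, every block admits a flow of value $F'$, since a block with an unlimited path admits flows of every value. These flows can be concatenated item by item.

{\it (T2)} We have
\[
\|S\cdot\one_{A'}\|\le(1-\delta)+\delta\Bigl(1-\frac1{8M^4}\Bigr)=1-\frac{\delta}{8M^4}.
\]
Every item crosses every block, so an $A'$-long history of the chain induces an $A'$-long history of each block. By Lemma~\ref{lem:product}, and since $e^M\ge2M$,
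\[
\|P\cdot\one_{A'}\|\le\Bigl(1-\frac\delta{8M^4}\Bigr)^r\le e^{-5M}\le\varepsilon .
\]

{\it (T3)} Let $g$ be an alive history of a block, with $S(g)>0$. Then $Q'(g)>0$, because $\chi_{P',Q'}$ is finite. By expanding $S(g)^2$, we get
\[
\chi_{S,Q'}\le(1-\delta)^2Q'+2\delta(1-\delta)P'+\delta^2\chi_{P',Q'} .
\]
The first two coefficients add up to $1-\delta^2$, so $\|\chi_{S,Q'}\|\le1+8M^2\delta^2$. An alive history of the chain induces an alive history of each block. Hence, $\chi_{P,Q}$ is at most the product of $r$ copies of $\chi_{S,Q'}$. By Lemma~\ref{lem:product},
\[
\|\chi_{P,Q}\|\le(1+8M^2\delta^2)^r\le e^{1/2}<2 .
\]
\qed

\subsection{Proofs of Section \ref{sec:compare}}

\noindent
{\bf Proof of Lemma~\ref{lem:cross}\ }
A separator of a chain contains a free node or a separator of some block; otherwise, we could concatenate paths of the blocks that avoid it. So, an mvs of a chain is a single free node or an mvs of one block. This proves the claim about chains.

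Let $T$ be an mvs of $J(G,H)$. Call a left or right copy \emph{closed} if $T$ contains its source, its sink or one of its separators, and \emph{open} otherwise. We form a set $Y\subseteq T$ as follows. For every closed copy, we put in $Y$ one witness contained in $T$: its source, its sink, or one of its mvs's. If $L_i$ and $R_j$ are both open, then $T$ must contain $c_{ij}$, and we put this node in $Y$.

Consider a path through $c_{ij}$. If $L_i$ and $R_j$ are both open, it meets $Y$ exactly once. Otherwise, $c_{ij}\notin Y$, and the path meets $Y$ at least once and at most $\cro(G)+\cro(H)$ times. Thus, $Y$ is a separator, and $Y=T$ by minimality. This proves the claim about joins. The bound on $\cro(G_k)$ follows by induction from $\cro(G_1)=1$.
\qed
\bigskip

\noindent
{\bf Proof of Theorem~\ref{thm:main}\ }
Let $G$ be the chain of one copy of $G_1$, called the \emph{gate}, and $\ell$ copies of $G_k$. By Lemma~\ref{lem:cross}, $\cro(G)\le k$. Joins and chains preserve acyclicity and the bound $M$ on in- and out-degrees.

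If two graphs have at most $N$ inner nodes each, their join has at most $2MN+4M+M^2$. The chain of $r$ copies of the join then has at most
\[
r(M^2+6M+1)N\le51200\,M^{14}N\le\tfrac12M^{20}N
\]
inner nodes, because $M\ge7$. So, $G_k$ has at most $(M^{20}/2)^d$ inner nodes, and $G$ has at most $\ell\bigl((M^{20}/2)^d+4\bigr)\le\ell M^{20d}$ nodes.

We claim that $G_j$ has a $\bigl(B(M+1)^i,\ jB(M-1)^i\bigr)$-trap, for all $i\ge0$ and $1\le j\le2^i$. We use induction on $i$. For $j=1$, take the basic trap of charge $B(M+1)^i$. For $j\ge2$, we have $i\ge1$, and both $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$ are at most $2^{i-1}$; so, the claim follows from Lemma~\ref{lem:chain}. Every finite charge in these traps is $B$ times a power of $M+1$.

Let $A=B(M+1)^d$ and $F=kB(M-1)^d$, and let $(P,Q)$ be the resulting $(A,F)$-trap on $G_k$. Give charge $F$ to the inner node of the gate, charge the copies of $G_k$ independently by $P$, and give $\infty$ to the free nodes. By (T1), the maximum flow is always exactly $F$.

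No run has more than $F$ items, so we may assume that a deterministic protocol is bounded. If it delivers more than $A$ items, the histories of all $\ell$ copies of $G_k$ are $A$-long. By Lemma~\ref{lem:product} and (T2), this has probability at most $\varepsilon^\ell=(2M)^{-5\ell}$. By averaging, the same bound holds for randomized protocols.

Finally, replace every charge $\infty$ with $2F$. Because of the gate, the load of a node never exceeds $F$. Hence, the replacement changes neither the flows nor the run of any protocol.
\qed
\bigskip

\noindent
{\bf Proof of Theorem~\ref{thm:ratios}\ }
Apply Theorem~\ref{thm:main} with $\ell=b+d$, and let $A$ and $F$ be as in its proof. Consider a protocol with $b$ bits of advice. For every $\eta$, the probability that the selected protocol delivers more than $A$ items is at most the sum of these probabilities over all $2^b$ protocols in the family. On average over $\eta$, it is therefore at most $2^b\varepsilon^{b+d}\le\varepsilon^d$. Since $F\le2^dA$, the expected number of delivered items is at most
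\[
A+\varepsilon^dF\le A\bigl(1+(2\varepsilon)^d\bigr)\le A\,\frac{M+1}M .
\]
Some $\eta$ in the support does no better than the average, and it has $\ma_\eta=F$. So, $G$ has at most $(b+d)M^{20d}$ nodes, $\cro(G)\le k$, and
\begin{equation}
\label{eq:final}
\rho_b(G)\ \ge\ k\Bigl(\frac{M-1}{M+1}\Bigr)^d\frac M{M+1}.
\end{equation}
The upper bounds in the statement follow from (\ref{eq:order}). For the lower bounds, we choose the parameters as follows.
\begin{enumerate}
\item Let $b=0$ and $M=\max\{7,\lceil3d/\beta\rceil\}$. The right-hand side of (\ref{eq:final}) is at least $k\bigl(1-\frac{2d+1}{M+1}\bigr)\ge(1-\beta)k$.

\item Let $b=0$, and let $M\ge7$ be the least integer with $\frac{M-1}{M+1}\ge2^{-\beta/3}$. Since $d+1\le3\log_2k$, the right-hand side of (\ref{eq:final}) is at least $k\,2^{-\beta(d+1)/3}\ge k^{1-\beta}$. The number of nodes is at most $dM^{20d}\le k^{c_\beta}$, because $M$ depends only on $\beta$.

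\item Let $M=7$ and $x=n/(b+1)$. Let $d$ be the largest integer with $d\,7^{20d}\le x$, and let $k=2^d$; if $c\ge7^{20}$, then $d\ge1$. The graph has at most $(b+1)d\,7^{20d}\le n$ nodes, and (\ref{eq:final}) gives $\rho_b(G)\ge\frac78(3/2)^d$. On the other hand, $x<(d+1)7^{20(d+1)}$. Since $(3/2)^5>7$, we have $(3/2)^{100}>7^{20}$. Hence, $\rho_b(G)^{100}\ge x$ as soon as $d$ exceeds an absolute constant, and this is ensured by a large enough $c$.
\qed
\end{enumerate}

\end{document}
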